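# Landmark Complexity of Topology Discovery in Scale-Free Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topology discovery is the problem of learning a graph with hidden nodes from the distances between its observed nodes, called landmarks. Anandkumar, Hassidim and Kelner [2013] showed that a polynomially small fraction of landmarks suffices on sparse Erdős–Rényi graphs, and suggested that their approach carries over to scale-free graphs. We determine how many landmarks are needed on Chung–Lu graphs with power-law exponent $\tau\in(2,3)$, and show that no polynomial saving is possible. With $ne^{-\kappa\sqrt{\ln n}}$ landmarks, the topology can be learned up to $o(n)$ edge errors if and only if $\kappa\to0$. For large constant $\kappa$, the fraction of the cycle rank that can be learned is $e^{-\Theta(\kappa^2)}$. The upper bounds come from a polynomial-time algorithm that uses only hop distances between random landmarks. The lower bounds hold even if the landmarks are placed optimally and the learner sees any fixed number of shortest paths between every pair in full.

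## 1 Introduction

### 1.1 Motivations

Many structure learning problems involve a graph in which most nodes are never observed. Examples include phylogenetics, latent graphical models and network tomography. The learner measures an additive distance between observed nodes and must infer both the hidden nodes and the edges joining them.

On a tree, every leaf has to be observed. Anandkumar, Hassidim and Kelner [2013] found that graphs with cycles can be much cheaper to learn: on sparse Erdős–Rényi (ER) graphs, roughly $n^{5/6}$ random landmarks give a sublinear number of errors. Their algorithms rest on the graph being locally tree-like, and they remark that the algorithms therefore apply to scale-free graphs too. They prove no bound for that case, and we know of no later one. The case matters because the networks that motivate the problem have heavy-tailed degrees, often with a reported exponent between 2 and 3 [Faloutsos et al., 1999].

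We settle the question for this range of exponents. Hubs attract almost all shortest paths, so an ordinary edge is used by a path between landmarks only if one of them is very close to it.

### 1.2 Our Contributions

**Theoretical Contributions.** Write the number of landmarks as $ne^{-\kappa\sqrt{\ln n}}$. We show that there are three regimes.

- If $\kappa\to0$, the topology can be learned with $o(n)$ errors.
- If $\kappa$ is a positive constant, every learner makes $\Omega(n)$ errors, but a constant fraction of the cycle rank can be learned. This fraction is $e^{-\Theta(\kappa^2)}$ for large $\kappa$.
- If $\kappa\to\infty$, the shortest paths between landmarks cover only $o(n)$ edges, and only a vanishing fraction of the cycle rank can be learned.

In particular, $n^{1-\varepsilon}$ landmarks fall in the third regime for every $\varepsilon>0$. Choosing the landmarks, or adding second shortest paths, does not change the regimes.

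**Methodological Contributions.** We give an algorithm that attains these bounds. It discards landmarks whose distance profile reveals a large hub nearby, and describes each hidden node by its position between two remaining landmarks. Using a separate threshold at every radius lets it reach the scale $\sqrt{\ln n}$ with no loss.

### 1.3 Related Works

Distance methods for latent trees go back to Buneman [1971]; see also Erdős et al. [1999] and Choi et al. [2011]. Our test for comparing two hidden nodes is a form of their four-point tests. The closest work is Anandkumar et al. [2013], from which we take the problem, the loss and the idea of testing only nearby landmarks. Anandkumar and Valluvan [2013] treat latent graphical models of large girth.

Another line of work allows distance queries between all vertices and minimizes their number [Kannan et al., 2018; Mathieu and Zhou, 2021; Krivelevich and Zhukovskii, 2025; Buraczewski and Gawrychowski, 2026]. No nodes are hidden there. For sampling by full shortest paths, Achlioptas et al. [2009] analyze the bias from a single source, and Dall'Asta et al. [2006] give a mean-field treatment of many sources.

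We use two standard tools for scale-free graphs, and prove the versions we need. One is the greedy ascent to a dense core [Chung and Lu, 2002; Norros and Reittu, 2006]. The other is the truncated first moment method [Dereich et al., 2012]. Counts of the form $\exp((\ln n)^\gamma)$ also arise from these growth rates in competing infections [Baroni et al., 2015].

**Notation.** We write $L=\ln n$. The hop distance is $d$, and $B(v,r)$ is the ball of radius $r$ around $v$. The cycle rank $\beta(F)$ of a graph $F$ is its number of edges, minus its number of vertices, plus its number of components. An event holds w.h.p. if its probability tends to 1. The positive constants $c,C$ depend only on the parameters $\tau,\lambda,J$ introduced below and may change between occurrences. Throughout, $n$ is sufficiently large.

## 2 The Topology Discovery Problem and Landmark-Based Reconstruction

Fix $\tau\in(2,3)$ and $\lambda>0$. In the Chung–Lu graph $G$ on $\{1,\dots,n\}$, vertex $x$ has weight $w_x=(n/x)^{1/(\tau-1)}$. Each edge $xy$ is present independently with probability $p_{xy}=\min\{1,\lambda w_xw_y/n\}$. We set
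$$\alpha=\tau-2,\qquad \xi=1/\alpha>1,\qquad \zeta=\alpha/(1+\alpha).$$

A set $S$ of landmarks is labelled, and all other vertices are hidden. The *skeleton* $H$ is obtained from $G$ by repeatedly deleting hidden vertices of degree at most one. The *minimal representation* $M$ is obtained from $H$ by suppressing hidden vertices of degree two. We keep loops and parallel edges, and an isolated hidden cycle becomes a loop. Thus $\beta(M)=\beta(H)=\beta(G)$.

The *edit distance* between two graphs is the least number of edge insertions and deletions turning one into the other. Hidden vertices may be renamed, and isolated hidden vertices are free. Deleting one edge of a graph removes at most one edge of its minimal representation, after which at most two vertices need to be pruned or suppressed. Hence an estimate of $H$ with $o(n)$ errors yields an estimate of $M$ with $o(n)$ errors.

To measure partial success we count cycles, since large forests in $G$ can be guessed without any data. The *overlap* $\operatorname{ov}(\widehat G)$ is the largest cycle rank of a subgraph of $\widehat G$ that has a subdivision isomorphic to a subgraph of $G$. If $\widehat G$ is within edit distance $j$ of $H$ or $M$, then
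$$\operatorname{ov}(\widehat G)\ge\beta(G)-j. \tag{1}$$

Our algorithm receives only the distances $d(a,b)$ for $a,b\in S$.

> **Algorithm 1: Reconstruction from Quiet Landmarks**
>
> **Input:** Distances between landmarks, an integer $\ell$, and a number $K\ge1$. Put $\Lambda=\frac{\xi+1}{\xi-1}K\xi^\ell$.
>
> **Output:** A graph $\widehat H$.
>
> *Local step.* Call a landmark *quiet* if, for each $i=0,\dots,\ell+1$, at most $\exp(\Lambda\xi^i)$ landmarks lie within distance $i$ of it. List all *markers* $P=(a,b,i,j)$, where $a,b$ are quiet, $i,j\in\{0,\dots,\ell\}$ and $i+j=d(a,b)$. For two markers define
> $$\Delta(P,P')=\max\{d(a,a')-i-i',\ d(a,b')-i-j',\ d(b,a')-j-i',\ d(b,b')-j-j'\}.$$
>
> *Global step.* Scan the markers, starting with those of the form $(a,a,0,0)$. Keep $P$ if $\Delta(P,P')\ge1$ for every $P'$ kept so far. Join two kept markers when $\Delta=1$. Give $(a,a,0,0)$ the label $a$, and add the remaining landmarks as isolated vertices.

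The running time is polynomial in $|S|$ and $\ell$. For the analysis, fix one shortest path $Q_{ab}$ for each connected pair of landmarks. The *location* $x(P)$ of a marker is the vertex of $Q_{ab}$ at distance $i$ from $a$. The triangle inequality gives
$$\Delta(P,P')\le d(x(P),x(P')). \tag{2}$$

Our lower bounds allow much more data. Fix an integer $J\ge2$. A *route* is a shortest path in $G-F$ for some set $F$ of fewer than $J$ edges, where $F$ may depend on the path. Each of the $J$ shortest paths between two vertices is a route: delete from every shorter path one edge that the given path does not use. Let $\Gamma$ be the union of all routes between landmarks. An *estimator* is any randomized function of $\Gamma$, which is given up to renaming of hidden vertices.

## 3 Lower and Upper Bounds on Erdős–Rényi Graphs

For comparison, we summarize the guarantees of Anandkumar et al. [2013], who call the landmarks participants. They consider supercritical ER graphs of constant average degree with uniformly random landmarks. Under their assumptions on the link lengths:

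- reconstruction is impossible with fewer than roughly $\sqrt n$ landmarks;
- roughly $n^{5/6}$ landmarks give sublinear edit distance from shortest-path measurements;
- roughly $n^{11/12}$ landmarks give consistent recovery if second shortest paths are measured as well.

We do not use these results, but the reason for their form is instructive. If landmarks lie within distance $\ell$ of a vertex and its ball of radius $2\ell$ is a tree, their distances describe that tree. In an ER graph, doubling the radius squares the size of a ball, so the smaller ball can have polynomial size. In our model, doubling the radius squares the *logarithm* of the size, so the smaller ball can have only about $e^{\sqrt{\ln n}}$ vertices. Section 4 shows that this limitation applies to every method.

## 4 Lower and Upper Bounds on Scale-Free Graphs

### 4.1 Main Results on the Number of Landmarks

**Theorem 4.1 (Lower Bound for Every Placement).** *Fix $\kappa>0$. Let $S$ be chosen by any rule, which may depend on $G$, with $|S|\le ne^{-\kappa\sqrt L}$. Let $\widehat G$ be any estimator.*

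*(a) For every $\varepsilon>0$ there is $\delta>0$, independent of the rule and the estimator, such that with probability at least $1-\varepsilon$ the graph $\widehat G$ has edit distance at least $\delta n$ from both $H$ and $M$.*

*(b) The expected number of edges of $\Gamma$ is at most $Ce^{-c\kappa^2}n$. If $\widehat G$ has $O(n)$ edges, then also $\mathbb E\operatorname{ov}(\widehat G)\le Ce^{-c\kappa^2}n$.*

**Theorem 4.2 (Upper Bound for Random Placement).** *Let each vertex be a landmark independently with probability $p$. Algorithm 1, with parameters depending only on $n,p,\tau,\lambda$ and $\kappa$, has the following guarantees.*

*(a) If $\ln(1/p)=o(\sqrt L)$, then w.h.p. $\widehat H$ has edit distance $o(n)$ from $H$.*

*(b) If $p\ge e^{-\kappa\sqrt L}$ for a fixed $\kappa>0$, then $\mathbb E\operatorname{ov}(\widehat H)\ge e^{-C(1+\kappa^2)}n$. Moreover, w.h.p. all but $\sqrt n$ edges of $\widehat H$ form a copy of a subgraph of $G$.*

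For random landmarks, it follows that edit distance $o(n)$ is achievable w.h.p. if and only if $\ln(1/p)=o(\sqrt{\ln n})$. Expected overlap $\Omega(n)$ is achievable with $O(n)$ output edges if and only if $\ln(1/p)=O(\sqrt{\ln n})$.

### 4.2 Idea of Proofs and Supporting Results

Call $h(x)=\ln w_x$ the *level* of $x$. The *core* is the set of vertices of weight at least $w_{\rm c}=\sqrt{n/\lambda}$. It is a clique of polynomial size. We begin with degree estimates.

**Lemma 4.3.** *With probability $1-n^{-\omega(1)}$:*

1. *every vertex $x$ has degree at most $w_xL^2$;*
2. *every vertex set $Y$ meets at most $Cn(|Y|/n)^\zeta$ edges;*
3. *in the setting of Theorem 4.2, every $x$ with $pw_x\ge L^2$ has at least $\lambda pw_x/2$ landmark neighbors.*

*Proof.* See Appendix A.1.

Levels can grow by a factor $\xi$ per step, and typically no faster. A *climb* from $x$ is a path $x=x_0,\dots,x_r$ of increasing weights that ends in the core and satisfies $h(x_j)\ge\xi^jh(x)/2$ for all $j<r$. Since levels are at most $L$, its length satisfies
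$$r\le\log_\xi(2L/h(x))+1. \tag{3}$$
A vertex is *solid* if it has $J$ edge-disjoint climbs.

A vertex $v$ is *$W$-anchored* if the following holds in $G-F$ for every $F$ with $|F|<J$. Whenever the ball of radius $r$ around $v$ has at least $W$ vertices, some vertex of weight at least $W$ within distance $r+1$ of $v$ has a climb.

**Lemma 4.4.** *There is a constant $W_0$ such that for every integer $W\in[W_0,n^{1/4}]$:*

1. *each vertex of weight at least $W$ is solid with probability at least $1-\exp(-ce^{\sqrt{\ln W}})$;*
2. *each vertex is $W$-anchored with probability at least $1-\exp(-ce^{\sqrt{\ln W}})$.*

*Proof.* See Appendix A.2.

A vertex $v$ is *$K$-tame* if $h(x)\le K\xi^{d(v,x)}$ for all $x$.

**Lemma 4.5.** *A vertex $v$ fails to be $K$-tame with probability at most $Cw_ve^{-K}$.*

*Proof.* See Appendix A.3.

The next lemma says that an estimator cannot get substantially more cycles right than it has been shown.

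**Lemma 4.6.** *Fix $A,\varepsilon>0$. For any placement rule with $|S|=o(n)$ and any estimator with at most $An$ edges, w.h.p. $\operatorname{ov}(\widehat G)\le\beta(\Gamma)+\varepsilon n$.*

*Proof.* See Appendix A.4.

Now consider a route through an ordinary vertex $v$. After $i$ steps from $v$, tameness bounds the level by about $\xi^i$. On at least one side of $v$, the level is also bounded by about $L\xi^{-i}$, because otherwise a detour through the core would be shorter. The two bounds cross at $\sqrt L$. One of the two landmarks is therefore joined to $v$ by a path whose degrees have product $e^{O(\sqrt L)}$, and each landmark has few such paths.

**Proposition 4.7.** *Fix $K\ge1$ and an integer $m\ge0$, and put $W_1=\lceil\ln L\rceil$. W.h.p. there are sets $Z(a)$, one for each vertex $a$ and depending only on $G$, with*
$$\ln|Z(a)|\le C\sqrt{K\xi^{-m/2}L}+C(\ln L)^3,$$
*that have the following property. Let $Q$ be a route from $a$ to $b$, and let $v,v'$ be $W_1$-anchored vertices occurring on $Q$ in this order, $m$ edges apart. Suppose that for every $i$, the vertex $i$ steps before $v$ and the vertex $i$ steps after $v'$ have level at most $K\xi^i$, when they exist. Then $v\in Z(a)$ or $v'\in Z(b)$.*

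*Proof.* See Appendix A.5.

For the upper bound, short paths between quiet landmarks have small total level. Very few cycles have small total level, so (2) is almost always an equality when the algorithm relies on it.

**Proposition 4.8.** *There is a constant $c_0>0$ such that the following holds in the setting of Theorem 4.2. Suppose that $K\ge1$ and*
$$\xi^\ell\ge4\ln L,\qquad K\xi^\ell\ge\ln(1/p),\qquad K\xi^{2\ell}\le c_0L. \tag{4}$$
*Then w.h.p. there are vertex sets $X\subseteq V(H)$ and $Y$, with $|Y|\le\sqrt n$, such that:*

1. *$\widehat H$ contains a copy of $G[X]$ and at most $\sqrt n$ other edges. The labelled vertices of this copy are exactly the quiet landmarks in $X$, each with its own label.*
2. *If $v\notin Y$ is $K$-tame, then $B(v,\ell)$ induces a tree and all landmarks in it are quiet. If, in addition, $v$ is a landmark or two branches of this tree at $v$ contain landmarks, then $v\in X$.*

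*Proof.* See Appendix A.6.

Theorem 4.1(b) follows from Proposition 4.7 with $m=0$. For part (a), we apply it to the ends of long paths of degree-two vertices, where the factor $\xi^{-m/2}$ can be made as small as needed. Theorem 4.2 follows from Proposition 4.8 because climbs lead to landmarks. The details are in Appendices A.7 and A.8.

## 5 Conclusion

On scale-free graphs with $2<\tau<3$, topology discovery has its threshold at a landmark density of $e^{-\Theta(\sqrt{\ln n})}$. A vanishing fraction of landmarks suffices, but a polynomially small fraction does not. Being locally tree-like is therefore not enough for the savings known on ER graphs. At this scale, random landmarks with hop distances do as well as optimal landmarks with complete path information.

**Limitations and Future Work.** The algorithm uses hop distances, which corresponds to equal link lengths. Our lower bound remains a worst-case bound for unknown unequal lengths, but we have not matched it in that setting. We have not determined the exact limiting overlap for constant $\kappa$. The boundary case $\tau=3$ and preferential attachment graphs are also not covered.

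## A Proofs

For $t\ge1$, exactly $\lfloor nt^{-1-\alpha}\rfloor$ vertices have weight at least $t$. This is at least $\frac12nt^{-1-\alpha}$ when $t\le w_{\rm c}$. Summing over dyadic ranges gives, for all $t>0$,
$$\sum_xw_x\le Cn,\qquad \sum_{w_x\ge t}w_x\le Cnt^{-\alpha},\qquad \sum_{w_x\le t}w_x^2\le Cnt^{1-\alpha}. \tag{5}$$

### A.1 Proof of Lemma 4.3

All weights lie between $1$ and $n^{1/(1+\alpha)}=o(n)$. So the expected degree of $x$ lies between $(1-1/n)\lambda w_x$ and $Cw_x$. Parts 1 and 3 follow from Chernoff bounds and a union bound.

For part 2, let $|Y|=y\ge1$ and put $\mu=n(y/n)^\zeta\ge n^{1-\zeta}$. The $y$ largest weights sum to at most $\mu/\zeta$. The number of edges meeting $Y$ is therefore a sum of independent indicators with mean at most $C\mu$. For a large constant $C'$, it exceeds $C'\mu$ with probability at most $2^{-C'\mu}$. There are at most $\exp(y\ln(en/y))\le e^{C\mu}$ sets of size $y$. A union bound over $Y$ finishes the proof. ∎

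By part 2 and Jensen's inequality, every random vertex set $Y$ satisfies
$$\mathbb E[\text{number of edges meeting }Y]\le Cn(\mathbb E|Y|/n)^\zeta+o(1). \tag{6}$$

### A.2 Proof of Lemma 4.4

**Part 1.** Give each edge one of $J$ colors uniformly at random. It suffices to find a climb in each color.

Fix a color. From a vertex of level $h\ge\ln W_0$ outside the core, look for an edge of this color to a vertex of weight at least
$$t=\min\{e^{\xi(h-\sqrt h)},\,w_{\rm c}\}.$$
For large $W_0$ we have $\xi(h-\sqrt h)\ge\xi_1h$, where $\xi_1=(1+\xi)/2$, so $t>e^h$. Since $\lambda e^ht/n\le1$, the expected number of suitable edges is at least
$$\frac1J\cdot\frac{nt^{-1-\alpha}}2\cdot\frac{\lambda e^ht}n=\frac{\lambda e^ht^{-\alpha}}{2J}\ge\frac{\lambda e^{\sqrt h}}{2J}.$$
Follow such an edge and repeat until the core is reached. Each step examines only pairs joining the current vertex to heavier vertices, so no pair is examined twice. Starting from level $h_0\ge\ln W$, the failure probability is at most
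$$\sum_{j\ge0}\exp\Big(-\frac{\lambda}{2J}e^{\sqrt{\xi_1^jh_0}}\Big)\le\frac1J\exp(-ce^{\sqrt{\ln W}}).$$
If the $j$-th vertex is outside the core, its level is at least
$$\xi^jh_0\prod_{i\ge0}\big(1-(\xi_1^ih_0)^{-1/2}\big)\ge\xi^jh_0/2$$
for large $W_0$. The path is thus a climb, and a union bound over the colors proves part 1.

**Part 2.** We first record a counting fact. Run breadth-first search from $v$, with a fixed tie-breaking rule, in a fixed graph from which an edge set $F$ has been removed. Stop after reaching $W$ vertices or exhausting the component. Each edge of the fixed graph found to lead to a new vertex is either accepted or, if it lies in $F$, rejected. There are fewer than $W$ acceptances and fewer than $J$ rejections, and their order determines the search. Hence
$$\text{as }F\text{ varies with }|F|<J,\text{ the search has at most }(W+J)^J\text{ outcomes.} \tag{7}$$

If $w_v\ge W$, it suffices that $v$ is solid, since one of its climbs avoids $F$. Otherwise call a vertex *low* if its weight is less than $W$, and *high* if not. Condition on the graph induced by the low vertices, and apply (7) to it. Let $R$ be one of the resulting vertex sets.

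If $|R|=W$, the expected number of edges from $R$ to high vertices is at least $cW^{1-\alpha}$. There are then at least $J$ such edges, except with probability $\exp(-cW^{1-\alpha})$.

For any $R$, the expected number of such edges is at most $CW^2$. Whether a high vertex is solid depends only on edges between high vertices. By part 1, all high neighbors of $R$ are solid, except with probability $CW^2\exp(-ce^{\sqrt{\ln W}})$.

Since $e^{\sqrt{\ln W}}/\ln W\to\infty$, both statements hold for all $R$ with the probability claimed. Assume that they do, and suppose that the ball of radius $r$ around $v$ in $G-F$ has at least $W$ vertices. Let $R$ be the search outcome for $F$. Let $B'$ be the ball of radius $r$ around $v$ in the low part of $G-F$.

- If $|B'|\ge W$, then $R\subseteq B'$ and $|R|=W$. One of the $J$ edges from $R$ to high vertices avoids $F$.
- If $|B'|<W$, then $B'\subseteq R$. As $B'$ is not the whole ball, it has a high neighbor in $G-F$.

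In both cases a solid high vertex is within distance $r+1$ of $v$ in $G-F$, and one of its climbs avoids $F$. ∎

### A.3 Proof of Lemma 4.5

The bound is trivial if $w_v>e^K$. Otherwise put $t_j=\exp(K\xi^j-b)$, for a constant $b>0$ chosen below. If $v$ is not $K$-tame, there is a path $v,x_1,\dots,x_j$ with $w_{x_i}\le t_i$ for $1\le i<j$ and $w_{x_j}>t_j$.

We have $\alpha\xi^j=\xi^{j-1}$ and $(1-\alpha)\sum_{i=1}^{j-1}\xi^i=\xi^{j-1}-1$. By (5), the expected number of such paths of length $j$ is at most
$$w_vC_1^j\,t_j^{-\alpha}\prod_{i=1}^{j-1}t_i^{1-\alpha}=w_vC_1^j\exp\big(-K+\alpha b-(1-\alpha)b(j-1)\big),$$
where $C_1$ does not depend on $b$. Choose $b$ with $C_1e^{-(1-\alpha)b}\le1/2$ and sum over $j\ge1$. ∎

### A.4 Proof of Lemma 4.6

Fix the estimator's randomness. An observation $\Gamma$ of cycle rank $b$ is specified by an unlabelled spanning forest, $b$ further edges, and the positions and names of the landmarks. The number of such observations is at most
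$$4^{n+1}\cdot\frac{n^{2b}}{b!}\cdot2^nn^{o(n)}\le n^{b+o(n)},$$
where we used $n^b/b!\le e^n$.

For each observation, take a subgraph of the output, subdivide it into a graph with at most $n$ vertices, and take a subgraph again. Ignoring isolated vertices, there are $e^{O(n)}$ ways to do this. Let $\mathcal F_b$ be the resulting family of unlabelled graphs. It is not random, it has at most $n^{b+o(n)}$ members, and each member has at most $(A+1)n$ edges.

By Lemma 4.3(2), there is a constant $W$ such that w.h.p. the vertices of weight greater than $W$ meet at most $\varepsilon n/4$ edges. Let $G_W$ be the graph induced by the other vertices. Its expected number of cycles of length at most $8/\varepsilon$ is $O(1)$. So w.h.p. it has at most $\varepsilon n/4$ vertex-disjoint cycles.

Suppose these events hold and $\operatorname{ov}(\widehat G)>b+\varepsilon n$, where $b=\beta(\Gamma)$. Take a subgraph of $G$ witnessing the overlap. Delete its vertices outside $G_W$, and then its acyclic components. What remains has cycle rank at least $b+3\varepsilon n/4$ and at most $\varepsilon n/4$ components. It is therefore a member of $\mathcal F_b$ with $n'$ vertices and $e'$ edges, where $e'-n'\ge b+\varepsilon n/2$.

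A given graph of this kind appears in $G_W$ with probability at most
$$n^{n'}(\lambda W^2/n)^{e'}\le e^{O(n)}n^{-b-\varepsilon n/2}.$$
The union bound over $\mathcal F_b$ and $b\le n^2$ tends to zero. ∎

### A.5 Proof of Proposition 4.7

Put $W_*=\lceil\exp(4(\ln L)^2)\rceil$, and call a vertex *heavy* if its weight is at least $W_*$. Since $e^{\sqrt{\ln W_*}}\ge L^2$, Lemma 4.4 shows that w.h.p. every heavy vertex is solid and every vertex is $W_*$-anchored. Assume this and Lemma 4.3(1).

**Definition of $Z(a)$.** Let
$$\eta=2\xi^{2-m/2},\qquad s_i=\min\{K\xi^i,\ \eta L\xi^{-i}\}.$$
Each $s_i$ is at most $\sqrt{K\eta L}$, and the sequence decays geometrically on both sides of the crossing point. Hence $\sum_{i\ge0}s_i\le C\sqrt{K\eta L}$.

Let $R(a)$ be the union, over all $F$ with $|F|<J$, of the first $W_*$ vertices reached by breadth-first search from $a$ in $G-F$. By (7), $|R(a)|\le(W_*+J)^{J+1}$.

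Let $Z(a)$ be the set of last vertices $x_0$ of paths $x_r,x_{r-1},\dots,x_0$ in $G$ such that
$$x_r\in R(a),\qquad r\le C_2\ln L,\qquad h(x_i)\le\ln W_*+s_i\ \text{ for all }i,$$
where $C_2$ is a large constant. On such a path, $x_i$ has degree at most $L^2W_*e^{s_i}$. Multiplying these bounds gives the stated bound on $|Z(a)|$.

**One side of the route has low levels.** Let $Q$ be a shortest path in $G'=G-F$, where $|F|<J$. Any two core vertices are within distance two in $G'$. By (3), heavy vertices $x,y$ satisfy
$$d_{G'}(x,y)\le\log_\xi\frac{4L^2}{h(x)h(y)}+4.$$
Let $x_i$ be the vertex of $Q$ that is $i$ steps before $v$, and $y_j$ the vertex $j$ steps after $v'$. Then $d_{G'}(x_i,y_j)=i+j+m$. If both are heavy, it follows that
$$\big(\xi^ih(x_i)\big)\big(\xi^jh(y_j)\big)\le4\xi^{4-m}L^2=(\eta L)^2.$$
So either all heavy $x_i$ satisfy $\xi^ih(x_i)\le\eta L$, or all heavy $y_j$ satisfy $\xi^jh(y_j)\le\eta L$. By symmetry assume the former. Together with the hypothesis, this gives $h(x_i)\le\ln W_*+s_i$ for all $i$.

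**This side reaches $R(a)$ quickly.** Let $q=d_{G'}(a,v)$, so that $a=x_q$. Let $\rho\le q$ be the largest radius for which the ball around $a$ in $G'$ has fewer than $W_*$ vertices. Then $x_{q-\rho}\in R(a)$. It remains to show that $q-\rho\le C_2\ln L$, and we may assume $\rho<q$.

In that case the ball of radius $\rho+1$ around $a$ has at least $W_*$ vertices. Since $a$ is $W_*$-anchored, (3) puts it within distance $\rho+C\ln L$ of the core in $G'$. The component of $v$ in $G'$ has at least $W_*\ge W_1$ vertices, so its ball of radius $W_1$ has at least $W_1$ vertices. Since $v$ is $W_1$-anchored, it is within distance $C\ln L$ of the core. Thus $q\le\rho+C_2\ln L$, and $v\in Z(a)$. ∎

### A.6 Proof of Proposition 4.8

Assume the conclusions of Lemma 4.3. Define the *cost* of a vertex $x$ as $\ln(w_xL^2)$, and the cost of a subgraph as the sum over its vertices. Put $T=L/100$. Let $Y$ be the set of vertices lying in a connected subgraph of cost at most $T$ that contains a cycle.

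**The set $Y$ is small.** The cost of a vertex is at least the logarithm of its degree. So a simple random walk follows any given path of cost at most $T$ from its starting point with probability at least $e^{-T}$. Such paths have fewer than $L$ vertices. Hence each vertex starts at most $Le^T$ of them.

Writing $w_x^2=w_xe^{\operatorname{cost}(x)}/L^2$, the expected number of cycles of cost at most $T$ is at most
$$e^T\sum_{j\ge3}\Big(\frac{\lambda\sum_xw_x}{nL^2}\Big)^j=o(e^T).$$
Every vertex of $Y$ is joined to such a cycle by a path of cost at most $T$. Thus w.h.p. $|Y|\le L^2e^{2T}\le n^{0.03}$.

**Paths between quiet landmarks are cheap.** Let $a$ be quiet and $d(a,x)=i\le\ell$. By Lemma 4.3(3), either $pw_x<L^2$ or $\lambda pw_x/2\le\exp(\Lambda\xi^{i+1})$. By (4), in both cases
$$\operatorname{cost}(x)\le\Lambda\xi^{i+1}+\ln(1/p)+4\ln L\le3\Lambda\xi^{i+1}.$$
Choose $c_0$ small enough that (4) implies $\sum_{i=0}^\ell3\Lambda\xi^{i+1}\le T/12$. Then every shortest path of length at most $2\ell+1$ between two quiet landmarks has cost at most $T/6$.

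**The test is exact.** Let $P=(a,b,i,j)$ and $P'=(a',b',i',j')$ be markers with locations $x\notin Y$ and $x'$. We claim that
$$\Delta(P,P')\le1\quad\Longrightarrow\quad\Delta(P,P')=d(x,x'). \tag{8}$$
The hypothesis implies that all distances among $a,b,a',b'$ are at most $2\ell+1$. The union $U$ of the six fixed shortest paths between them is connected, contains $x$, and has cost at most $T$. Hence $U$ is a tree.

Since $x$ lies between $a$ and $b$, we can choose $e\in\{a,b\}$ whose tree path to $x'$ passes through $x$. Likewise, choose $e'\in\{a',b'\}$ whose tree path to $e$ passes through $x'$. The tree path from $e$ to $e'$ is $Q_{ee'}$, so the corresponding term of $\Delta(P,P')$ equals $d_U(x,x')\ge d(x,x')$. With (2), this proves (8).

**Part 1.** Let $X$ be the set of marker locations outside $Y$. These lie on paths between landmarks, so $X\subseteq V(H)$. By (2) and (8), exactly one marker is kept at each vertex of $X$, and two such markers are joined exactly when their locations are adjacent. All markers $(a,a,0,0)$ are kept, which gives the statement about labels.

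A marker is determined by its location and the two paths from there to its landmarks. So at most $|Y|(Le^T)^2\le n^{0.06}$ markers are located in $Y$. Each of their locations has degree at most $e^T$. By (8), each such marker is joined to at most $e^T$ markers located in $X$. These markers therefore meet at most $n^{0.06}(n^{0.06}+n^{0.01})\le\sqrt n$ edges.

**Part 2.** Let $v\notin Y$ be $K$-tame. On a path from $v$, the vertex at step $i$ has cost at most $K\xi^i+2\ln L\le3\Lambda\xi^{i+1}$. So every path of length at most $\ell$ from $v$ has cost at most $T/12$. A non-tree edge in a breadth-first search of $B(v,\ell)$ would close a cycle with two such paths. Hence $B(v,\ell)$ induces a tree.

Let $a\in B(v,\ell)$ be a landmark. A vertex $x$ at distance $j$ from $a$ has level at most $K\xi^{\ell+j}$, so $1+\deg x\le\exp(2K\xi^{\ell+j})$ by (4). Therefore
$$|B(a,i)|\le\prod_{j<i}\exp(2K\xi^{\ell+j})\le\exp(\Lambda\xi^i),$$
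and $a$ is quiet. If $v$ is itself a landmark, it is the location of $(v,v,0,0)$.

Finally, let $a,b$ be landmarks in different branches at $v$. The union of $Q_{ab}$ and the tree paths from $v$ to $a$ and $b$ is connected and has cost at most $T$, so it is a tree. Thus $Q_{ab}$ is the concatenation of those two paths, and $v$ is the location of a marker. ∎

### A.7 Proof of Theorem 4.1

By Lemma 4.4, the expected number of vertices that are not $W_1$-anchored is $o(n)$.

**Part (a).** Let $W>2$ and $m\ge2$ be integers. A *thread* is a path with $m$ edges whose ends have weights in $[W,2W]$ and whose interior vertices have degree two and weight at most $2$. Distinct threads have disjoint interiors. Call a thread *good* if each end has a climb and is $K$-tame in the graph obtained by deleting the thread's interior.

The event that a given sequence of vertices is a thread depends only on pairs meeting its interior. The conditions for being good depend only on other pairs, since a climb from an end uses only weights at least $W$. Deleting vertices preserves tameness. By Lemmas 4.4 and 4.5, a thread therefore fails to be good with conditional probability at most
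$$2\exp(-ce^{\sqrt{\ln W}})+CWe^{-K}.$$
Choose $W$ and then $K$ so that this is at most $\varepsilon/8$. Then choose $m$ so large that Proposition 4.7 gives $|Z(a)|\le e^{\kappa\sqrt L/2}$.

There are $\Omega(n^{m+1})$ sequences with the required weights. Each is a thread with probability at least $(\lambda/n)^me^{-Cm}$, because an interior vertex $x$ has $\sum_yp_{xy}\le C$ and $\max_yp_{xy}=o(1)$. So the number $N$ of threads has $\mathbb EN\ge\delta_0n$ for a constant $\delta_0>0$.

Changing one edge changes $N$ by at most two. The Efron–Stein inequality gives $\operatorname{Var}N\le4\sum_{x<y}p_{xy}=O(n)$, so $N=(1+o(1))\mathbb EN$ w.h.p. By Markov's inequality, at most $\mathbb EN/4$ threads fail to be good, except with probability $\varepsilon/2$. Hence there are at least $\delta_0n/2$ good threads with probability at least $1-\varepsilon/2-o(1)$.

We next show that w.h.p. only $o(n)$ good threads share an edge with $\Gamma$.

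- At most $|S|$ threads have a landmark in their interior.
- By Lemma 4.3(2), only $o(n)$ threads have an end that is not $W_1$-anchored.
- Any other good thread sharing an edge with $\Gamma$ is traversed entirely by a route between landmarks. The rest of the route avoids its interior, so Proposition 4.7 applies, and one end lies in $\bigcup_{a\in S}Z(a)$. Ends have degree at most $2WL^2$, so there are at most $2WL^2|S|e^{\kappa\sqrt L/2}=o(n)$ such threads.

Delete one edge from every good thread that shares no edge with $\Gamma$. The ends still reach the core by their climbs, so the number of components is unchanged. The resulting graph contains $\Gamma$, and therefore
$$\beta(\Gamma)\le\beta(G)-\delta_0n/3.$$

Choose $A$ such that w.h.p. $G$ has at most $(A-1)n$ edges. An output with more than $An$ edges then has edit distance at least $n$ from $H$ and $M$. For the other outputs, Lemma 4.6 gives w.h.p.
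$$\operatorname{ov}(\widehat G)\le\beta(\Gamma)+\delta_0n/6\le\beta(G)-\delta_0n/6.$$
By (1), part (a) holds with $\delta=\min\{1,\delta_0/6\}$.

**Part (b).** Put $K=c_1\kappa^2$ for a small constant $c_1$. If $K<1$, the claim follows because $G$ has $O(n)$ edges in expectation. Otherwise apply Proposition 4.7 with $m=0$. For small $c_1$ it gives $|Z(a)|\le e^{\kappa\sqrt L/2}$.

Every vertex of $\Gamma$ that is $K$-tame and $W_1$-anchored lies in $\bigcup_{a\in S}Z(a)$, a set of size $o(n)$. By Lemma 4.5 and (5),
$$\mathbb E|V(\Gamma)|\le Cne^{-K}+o(n).$$
By (6), $\Gamma$ has at most $Cne^{-\zeta K}$ edges in expectation. The same bound holds for $\mathbb E\beta(\Gamma)$. Since the overlap is always $O(n)$, Lemma 4.6 gives $\mathbb E\operatorname{ov}(\widehat G)\le\mathbb E\beta(\Gamma)+o(n)$. ∎

### A.8 Proof of Theorem 4.2

Take $J=2$ and put $z=\ln(1/p)+4\ln L$. By Lemma 4.3(3), every vertex of level at least $z$ has at least $\lambda L^4/2$ landmark neighbors. In both parts $z=O(\sqrt L)$, so this includes all core vertices.

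**Part (a).** Here $\omega=\sqrt L/z\to\infty$. Choose
$$\ell=\lceil\log_\xi(z\sqrt\omega)\rceil,\qquad K=\sqrt\omega,\qquad W=\lfloor\tfrac14\log_\xi\omega\rfloor.$$
Then $K\xi^{2\ell}\le\xi^2L/\sqrt\omega$, so (4) holds. Also $\ell\ge\log_\xi z+2W$.

Let $X,Y$ be as in Proposition 4.8. Call $v$ *typical* if it is $K$-tame, lies outside $Y$, and has only $W$-anchored neighbors. Since $K,W\to\infty$, Lemmas 4.3–4.5 show that w.h.p. all but $o(n)$ vertices are typical.

We claim that every typical $v\in V(H)$ lies in $X$. For a landmark this is immediate from Proposition 4.8(2). A hidden $v$ has at least two neighbors in $H$. It suffices to show that for each such neighbor $y$, the branch through $y$ of the tree on $B(v,\ell)$ contains a landmark. Consider the component of $y$ in $G-\{vy\}$.

If this component has fewer than $W$ vertices, it lies inside $B(v,\ell)$. It is then a tree attached to the rest of $G$ only by $vy$. It contains a landmark, since otherwise $y$ would have been pruned.

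Otherwise, since $y$ is $W$-anchored, a climb in $G-\{vy\}$ starts within distance $W+1$ of $y$, at level at least $\ln W\ge2$. It reaches level $z$ within $\lceil\log_\xi z\rceil$ steps, and one more step reaches a landmark. So $G-\{vy\}$ contains a path from $y$ to a landmark of length at most
$$W+\lceil\log_\xi z\rceil+2\le\ell-1.$$
This path stays in $B(v,\ell)$ and avoids $vy$, so it stays in the branch through $y$. This proves the claim.

Let $X_0$ be the set of typical vertices of $H$. Its landmarks are quiet, so $\widehat H$ contains a correctly labelled copy of $G[X_0]$. Since $H$ is an induced subgraph of $G$, this graph is also a subgraph of $H$. By Lemma 4.3(2), $H$ has $o(n)$ other edges. By Proposition 4.8(1), so does $\widehat H$. The edit distance is therefore $o(n)$.

**Part (b).** For a large constant $C_3$, put
$$W=\lceil e^{C_3(1+\kappa^2)}\rceil,\qquad K=(2+3/\zeta)\ln W,$$
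and let $\ell$ be the largest integer with $K\xi^{2\ell}\le c_0L$. Then
$$\tfrac12\xi^{\ell-1}\ln W\ge c\sqrt{L\ln W}\ge(\kappa+1)\sqrt L\ge z. \tag{9}$$
In particular (4) holds, and Proposition 4.8(1) gives the last assertion of the theorem. Set $X=\varnothing$ on the event, of probability $o(1)$, that Proposition 4.8 or Lemma 4.3 fails.

Let $D$ be the set of vertices with weights in $[W,2W]$. Suppose that $v\in D\setminus Y$ is solid and $K$-tame. By (9), its two edge-disjoint climbs each reach level $z$ within $\ell-1$ steps. Each can then be extended to a landmark not already on it. The two resulting paths start with different edges, so $v\in X$ by Proposition 4.8(2). Lemmas 4.4 and 4.5 now give
$$\mathbb E|D\setminus X|\le n\big(CWe^{-K}+\exp(-ce^{\sqrt{\ln W}})\big)+o(n)\le nW^{-3/\zeta}.$$
By (6), the set $D\setminus X$ meets at most $CnW^{-3}$ edges in expectation.

We have $cnW^{-1-\alpha}\le|D|\le nW^{-1-\alpha}$, so $D$ spans at least $cnW^{-2\alpha}$ edges in expectation. The cycle rank of a graph is at least its number of edges minus its number of vertices. Hence
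$$\mathbb E\operatorname{ov}(\widehat H)\ge\mathbb E\beta(G[D\cap X])\ge n\big(cW^{-2\alpha}-CW^{-3}-W^{-1-\alpha}\big).$$
Since $2\alpha<1+\alpha<3$, the first term dominates when $C_3$ is large. The right side is then at least $e^{-C(1+\kappa^2)}n$. ∎
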